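\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}

\title{On Thompson Sampling with Langevin Algorithms\\ Beyond Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin algorithms allow Thompson sampling to be run when posteriors have no closed form, but their regret guarantees in multi-armed bandits rest on strong concavity of the log-likelihood. We remove the concavity assumption. We give an anytime variant of approximate Thompson sampling that evaluates at most one log-likelihood term, with its gradient, per arm and round. For smooth and possibly multimodal likelihoods with sub-Gaussian rewards, it has the minimax regret rate, and it attains the Burnetas--Katehakis constant for all but countably many values of the best mean. Its sampler may need time exponential in the dimension $d$, yet the finite-time regret pays for this only through an additive term that is nearly linear in $d$. We also give instances on which every policy with the minimax rate and polynomially many likelihood queries must pay a term of this order.
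\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner must decide how often to play arms that currently look inferior. When the rewards come from known parametric families, the right amount of exploration is well understood. The regret must grow at least like $\log T$, with a constant determined by Kullback--Leibler divergences within the families \citep{LaiRobbins,BK}.

Thompson sampling \citep{Thompson} explores by drawing parameters from a posterior. It attains the optimal constant in one-parameter exponential families \citep{Korda}, and variants of it attain the minimax rate $\sqrt{KT}$ at the same time \citep{MOTS,ExpTS,epsTS}. For much more general models, \citet{Jaiswal} prove logarithmic regret using fractional posteriors. These results assume exact samples, and a small sampling error can make the regret linear \citep{Phan}.

\citet{Mazumdar} showed that Langevin samples suffice when the log-likelihood of each arm $a$ is smooth and $m_a$-strongly concave in a parameter $\theta\in\real^{d_a}$, the prior is log-concave, the reward law is strongly log-concave, and the mean is $\alpha_a^\top\theta$. With condition numbers $\kappa_a$ and gaps $\Delta_a$, their Theorem~4 uses $O(\kappa_a^4)$ likelihood gradients per arm and round. It bounds the regret with a coefficient of $\log T$ of order
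\begin{equation}\label{eq:old}
\sum_{a>1}\frac1{\Delta_a}\left(\frac{\|\alpha_a\|^2d_a^2\kappa_a^2}{m_a}+\sqrt{B_1}\,\frac{\|\alpha_1\|^2d_1\kappa_1^2}{m_1}\right),
\end{equation}
where $B_1\ge1$ measures how poorly the prior of the best arm is centered. Later work reduced the number of batches \citep{Karbasi} and introduced underdamped dynamics \citep{Zheng}. \citet{Wang} use one gradient per round and horizon-independent memory, and obtain logarithmic regret together with a $\widetilde O(\sqrt{KT})$ bound. All of these bandit guarantees assume strong concavity, which excludes mixtures and many other models for which MCMC is needed. The obstacle to removing it is that a multimodal posterior can take exponentially long to sample.

\paragraph{Contributions}
We show that the regret need only pay for the \emph{logarithm} of this sampling time. Our main result, Theorem~\ref{thm:main}, assumes no concavity of the likelihood or the prior, and no linearity of the mean. With at most one likelihood query per arm and round, it gives for every $T$
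\[
R(T)\le\sum_{a>1}\left[(1+7\delta)\frac{\Delta_a\log T}{\cK_a(\delta)}+\widetilde O\!\left(\frac{\sigma^2d_a}{\delta^3\Delta_a}\right)+O(\Delta_a)\right].
\]
Here $\sigma$ is the sub-Gaussian scale of the rewards, $\delta$ is a tuning parameter, and $\cK_a(\delta)$ tends as $\delta\to0$ to the divergence $\cK_a$ that governs the optimal regret. Smoothness constants and prior mass appear only inside logarithms. For every fixed $\delta$, the same algorithm satisfies $\limsup R(T)/\log T\le\sum_{a>1}\Delta_a/\cK_a$ and $R(T)\le C\sigma\sqrt{KT}+\sum_a\Delta_a$. In the setting of \citet{Mazumdar}, the coefficient \eqref{eq:old} becomes $\sum_{a>1}30\|\alpha_a\|^2/(m_a\Delta_a)$ in finite time, and the optimal constant in the limit.

In Section~\ref{sec:general} we prove posterior concentration bounds without concavity, and we bound the regret for any sampler that is optimistic often enough. In Section~\ref{sec:approx} we show by example that the warm-started Langevin scheme has linear regret once concavity fails. We then analyze a Metropolis-adjusted Langevin algorithm with restarts and state the main theorem. In Section~\ref{sec:lower} we prove that the additive term is unavoidable, including its logarithmic dependence on the smoothness constant.

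The algorithm differs from that of \citet{Mazumdar}, and several of its components are borrowed. Retaining the best draw made since an arm was last played appears in \citet{Hu}. Clipping samples at a confidence bound is from \citet{MOTS}. Sampling less often in order to reach the minimax rate is from \citet{ExpTS,epsTS}, and tying exploration to the number of comparably played arms is from \citet{Lattimore18}. Our main addition is a long warm-up after every play. During it, Gaussian draws handle exploration while the Markov chain mixes. After it, further exploration requires the agreement of the chain.

\section{Preliminaries}
\label{sec:prelims}

There are $K\ge2$ arms. Arm $a$ has a closed convex parameter set $\Theta_a\subseteq\real^{d_a}$ with nonempty interior. It also has a family of positive probability densities $p_a(x|\theta)$, continuously differentiable in $\theta$, with respect to a fixed measure on a subset of $\real$. The mean of $p_a(\cdot|\theta)$ is $r_a(\theta)$. The rewards $X_{a,1},X_{a,2},\dots$ are i.i.d.\ from $p_a(\cdot|\theta_a^*)$ and independent across arms. We write $\bar r_a=r_a(\theta_a^*)$ and $\Delta_a=\bar r_1-\bar r_a$, and take arm $1$ to be the unique best arm. If $A_t$ is the arm played in round $t$ and $T_a(T)$ counts the plays of $a$ up to round $T$, the regret is
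\[
R(T)=\E\sum_{t=1}^T\Delta_{A_t}=\sum_{a>1}\Delta_a\,\E T_a(T).
\]
A \emph{query} at $(a,\theta,x)$ returns $\log p_a(x|\theta)$, its gradient in $\theta$, and $r_a(\theta)$. We write $\|Z\|_q=(\E|Z|^q)^{1/q}$, and $C$ is a universal constant whose value may change from line to line. The learner knows numbers $\sigma>0$ and $\Gamma_a\ge10$ for which the following assumptions hold.

\begin{assumption}[Likelihood family]\label{as:family}
The map $r_a$ is $\sigma\Gamma_a$-Lipschitz. There is a function $b_a\ge0$, with $\|b_a(X_{a,1})\|_q\le\Gamma_aq$ for all $q\ge1$, such that for all $x$ and all $\theta\in\Theta_a$,
\begin{align}
\|\nabla_\theta\log p_a(x|\theta)\|&\le b_a(x)\,(1+\|\theta-\theta_a^*\|),\label{eq:smooth}\\
\log p_a(x|\theta)-\log p_a(x|\theta_a^*)&\le b_a(x)-\|\theta-\theta_a^*\|/\Gamma_a.\label{eq:decay}
\end{align}
\end{assumption}

\begin{assumption}[True reward distribution]\label{as:reward}
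$\E\exp(z(X_{a,1}-\bar r_a))\le\exp(z^2\sigma^2/2)$ for all $z\in\real$.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
The prior $\pi_a$ can be sampled and has a known, positive, continuously differentiable density on $\Theta_a$. For some $\beta_a>0$,
\[
\pi_a(\|\theta-\theta_a^*\|\le\rho)\ge(\rho/\beta_a)^{d_a}\qquad\text{for all }\rho\in(0,1].
\]
The pair $(\pi_a,\beta_a)$ may be random, independently of the rewards, and $\|\beta_a\|_q\le\Gamma_aq$ for all $q\ge1$.
\end{assumption}

Condition \eqref{eq:decay} only restricts the likelihood at infinity. For bounded $\Theta_a$ it follows from \eqref{eq:smooth} after enlarging $b_a$ and $\Gamma_a$. The assumptions therefore cover finite Gaussian mixtures whose weights, means and variances range over a compact convex set on which weights and variances are positive. They cover Bernoulli rewards with any smooth success probability $r_a:\Theta_a\to(0,1)$ on a compact $\Theta_a$. The parameter need not be identifiable. Corollary~\ref{cor:concave} shows that they also cover the models of \citet{Mazumdar}.

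Let $\KL_{a,0}(\theta)$ be the Kullback--Leibler divergence $\KL(p_a(\cdot|\theta_a^*)\,\|\,p_a(\cdot|\theta))$. For $\eps\in(0,1)$, the R\'enyi divergence of order $1-\eps$ is
\[
\KL_{a,\eps}(\theta)=-\frac1\eps\log\E\left[\left(\frac{p_a(X_{a,1}|\theta)}{p_a(X_{a,1}|\theta_a^*)}\right)^{\eps}\right].
\]
It increases to $\KL_{a,0}(\theta)$ as $\eps\downarrow0$ \citep{vanErven}. With $\inf\emptyset=\infty$, define for $a>1$
\[
\cK_a(\eps)=\inf\{\KL_{a,\eps}(\theta):r_a(\theta)\ge\bar r_1-2\eps\Delta_a\},\qquad\cK_a=\cK_a(0).
\]
Then $\cK_a(\eps)\uparrow\cK_a$ as $\eps\downarrow0$ (Lemma~\ref{lem:limit}).

\citet{BK} proved that a policy with regret $o(T^c)$ for all $c>0$ and all parameter values has $\liminf R(T)/\log T\ge\sum_{a>1}\Delta_a/\cK_a^>$, where $\cK_a^>=\inf\{\KL_{a,0}(\theta):r_a(\theta)>\bar r_1\}$. By \eqref{eq:smooth}, $\KL_{a,0}$ is continuous. Hence $\cK_a^>=\cK_a$ unless $\bar r_1$ is the value of a local maximum of $r_a$. There are at most countably many such values, and none if $r_a$ is a nonzero linear map on $\real^{d_a}$.

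We now describe the algorithm. Fix $\delta\in(0,1/4]$. For an arm with $n\ge1$ rewards, set
\begin{equation}\label{eq:tuning}
\ell_{a,n}=\log\frac{\Gamma_ad_an}{\delta^2},\qquad
\eta_{a,n}=\delta^2\,\frac{\ell_{a,1}}{\ell_{a,n}},\qquad
\gamma_{a,n}=1-2\eta_{a,n},\qquad
M_{a,n}=\left\lceil\exp\frac{80d_a\ell_{a,n}}{\eta_{a,n}}\right\rceil.
\end{equation}
We omit the index $a$ when the arm is fixed. The likelihood ratio and the scaled posterior are
\[
\Lambda_n(\theta)=\prod_{i=1}^n\frac{p(X_i|\theta)}{p(X_i|\theta^*)},\qquad
\mu^{(n)}(\rd\theta)\propto\Lambda_n(\theta)^{\gamma_n}\,\pi(\rd\theta).
\]
This is a fractional posterior \citep{BPY}, and it does not depend on $\theta^*$. The scale $\gamma_n$ is at least $7/8$ and tends to one.

\emph{Stage $n$} of an arm consists of the rounds after its $n$-th play, up to and including its next play. Each stage has a clock $w$ that starts at zero. At tick $v$ the learner draws a standard normal $\xi_v$ and advances a sampler for $\mu^{(n)}$, whose current output we call $\theta(v)$. With $\hat r_n$ the average of the first $n$ rewards and $\max\emptyset=-\infty$, let
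\[
g_n(w)=\hat r_n+\frac{4\sigma}{\sqrt n}\max\{0,\xi_1,\dots,\xi_w\},\qquad
c_n(w)=\frac\sigma n+\max_{M_n\le v\le w}r(\theta(v)).
\]
These record the best Gaussian draw and the best posterior draw after a warm-up of $M_n$ ticks. The \emph{score} of the arm is $c_n(w)$ clipped to the interval $[g_n(w\wedge M_n),g_n(w)]$:
\begin{equation}\label{eq:score}
s_n(w)=\max\bigl\{g_n(w\wedge M_n),\ \min\{g_n(w),c_n(w)\}\bigr\}.
\end{equation}

\begin{algorithm}[t]
\caption{Thompson sampling with a Gaussian warm-up}\label{alg:TS}
\begin{algorithmic}[1]
\REQUIRE Priors $\pi_a$, constants $\sigma$ and $\Gamma_a$, parameter $\delta$, a sampler
\FOR{$t=1,2,\dots$}
\STATE For each arm $a$ that is in the $i$-th round of a stage $n$, tick its clock if $j_{a,n}$ divides $i$.
\STATE If $t\le K$, play $A_t=t$. Otherwise play an arm $A_t$ with the largest score \eqref{eq:score}.
\STATE Receive the reward and put $n=T_{A_t}(t)$.
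\STATE Let $j_{A_t,n}$ be the number of arms, including $A_t$, with at least $n$ rewards.
\STATE Begin stage $n$ of arm $A_t$ with clock $0$ and a new run of the sampler.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:TS} plays the arm with the highest score. The maximum of $M_n$ Gaussian draws acts like a confidence bound at a level polynomial in $1/M_n$. It therefore forces only about $\sigma^2\log M_n/\Delta_a^2$ plays of a suboptimal arm, which is why an exponentially long warm-up is affordable. The periods $j_{a,n}$ serve only to remove a factor $\sqrt{\log K}$ from the worst-case regret.

In the analysis we draw all rewards in advance, together with independent randomness for every stage. Thus $g_{a,n}(w)$, $c_{a,n}(w)$ and $s_{a,n}(w)$ are defined for all $(a,n,w)$, whether or not the algorithm reaches them.

\section{Thompson Sampling with a General Sampler}
\label{sec:general}

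This section contains the parts of the analysis that do not depend on a particular Markov chain. We treat the scaled posterior first and the regret second.

\subsection{Posterior Concentration Results}

Without concavity the posterior need not concentrate around one point. We track the mass it gives to sets defined by the mean reward, along with a measure of how peaked it is relative to the prior. Let
\[
G_n=\{\theta\in\Theta:r(\theta)\ge\bar r-\sigma/n\},\qquad
\omega_n=\frac{\int\Lambda_n^{\gamma_n}\,\rd\pi}{\sup_\Theta\Lambda_n^{\gamma_n}}.
\]
The supremum is at least one, and it is finite by \eqref{eq:decay}.

\begin{theorem}\label{thm:posterior}
Under Assumptions~\ref{as:family} and~\ref{as:prior}, the following hold for every $n\ge1$.
\begin{itemize}
\item[(a)] For every $w\ge M_n$,
\[
\Prob\left(\omega_n\,\mu^{(n)}(G_n)<w^{-1+3\eta_n/4}\right)\le6w^{-1-3\eta_n/4}.
\]
\item[(b)] Let $H\subseteq\Theta$ be closed, $T\ge1$ and $\sqrt{\eta_n}\le\eps\le1/4$. If $n\,\KL_\eps(\theta)\ge(1+2\eps)\log(TM_n^2)$ for all $\theta\in H$, then
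\[
\Prob\left(\mu^{(n)}(H)>\frac1{TM_n}\right)\le\frac9{n^2}.
\]
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:posterior}, uses covering numbers and prior mass, as is usual in posterior contraction \citep{GGV}. The bound in (a) is summable over $w$, and this is the purpose of the scaling $\gamma_n<1$. Part (b) has the sharp exponential rate as $\eps\to0$.

\subsection{Regret for a General Sampler}

Call the sampler of an arm \emph{optimistic} if
\begin{equation}\label{eq:optimistic}
\Prob(c_n(w)<\bar r)\le7w^{-1-3\eta_n/4}\qquad\text{for all integers }n\ge1,\ w\ge2M_n.
\end{equation}
Following \citet{AgrawalGoyal}, we split the plays of a suboptimal arm according to the size of its score. Fix $\eps\in(0,1/4]$. A round $t\in(K,T]$ with $A_t=a>1$ is \emph{high} if the score of $a$ is at least $\bar r_1-\eps\Delta_a$, and \emph{low} otherwise. Let $N_a(\eps)$ be the number of high rounds of arm $a$. We charge the low rounds to the total shortfall of the best arm in each of its stages:
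\[
O_n=\sum_{w\ge0}\bigl(\bar r_1-s_{1,n}(w)\bigr)_+,\qquad\Psi(x)=\sum_{n\ge1}O_n\ind{O_n>x}.
\]

\begin{lemma}[Low rounds]\label{lem:low}
Suppose that Assumption~\ref{as:reward} holds and that the sampler of arm $1$ is optimistic. Then $\E\Psi(x)\le C(\sigma^2/x+\sigma)$ for all $x>0$, and
\[
(1-\eps)R(T)\le\sum_{a>1}\left(\Delta_a\,\E N_a(\eps)+\frac{C\sigma^2}{\eps^3\Delta_a}+C\Delta_a\right).
\]
\end{lemma}

Clipping gives a first bound on the high rounds, whatever the sampler does.

\begin{lemma}[High rounds]\label{lem:high}
Let $\lambda_a=\Delta_a^2/(272\sigma^2)$. Under Assumption~\ref{as:reward}, $\E N_a(\eps)\le\lambda_a^{-1}\bigl(2+\log(1+\lambda_aT)\bigr)$.
\end{lemma}

These lemmas lead to two guarantees that involve neither the dimensions nor the priors.

\begin{theorem}[Regret with an optimistic sampler]\label{thm:general}
Suppose that Assumption~\ref{as:reward} holds and that the sampler of arm $1$ is optimistic. Then for all $T\ge1$,
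\[
R(T)\le C\sum_{a>1}\left(\frac{\sigma^2}{\Delta_a}\log\left(e+\frac{T\Delta_a^2}{\sigma^2}\right)+\Delta_a\right)
\qquad\text{and}\qquad
R(T)\le C\sigma\sqrt{KT}+\sum_{a>1}\Delta_a.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:general}. The rate $\sigma\sqrt{KT}$ is optimal already for Gaussian rewards \citep[Theorem~15.2]{LS}.

\section{Approximate Thompson Sampling}
\label{sec:approx}

It remains to supply a sampler. The following example shows that the purely local one used in earlier work cannot serve.

\begin{example}\label{ex:trap}
Take two arms with rewards $\mathcal N(r_a(\theta),1)$ and uniform priors on $[-4,4]$. Let $r_1\equiv1$. Let $r_2$ be smooth, with $r_2(\theta)=2+\theta^2$ on $[-2,2]$ and $r_2(\theta_2^*)=0$ at $\theta_2^*=3$. Assumptions~\ref{as:family}--\ref{as:prior} hold.

After one play of each arm, run the full-gradient scheme of \citet{Mazumdar} with the chain of arm $2$ started in $[-1,1]$. In each round the chain continues for a fixed number of unadjusted Langevin steps of size $h/n$, where $0<h\le1/8$. Its state is then reported with added Gaussian noise of variance proportional to $1/n$.

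If $|\hat r_n|\le1$ and $|\theta|\le1$, the drift multiplies $\theta$ by $1-2h(r_2(\theta)-\hat r_n)\in[0,1-2h]$. Suppose that $|\hat r_n|\le1$ for all $n$, that all Langevin noise increments are at most $2h$ in absolute value, and that all added noises are at most $1$ in absolute value. Then the chain stays in $[-1,1]$, every reported mean is at least $2$, and arm $2$ is played forever. The condition on $\hat r_n$ has positive probability. Along this trajectory $n$ grows by one per round, so the remaining conditions are independent events of positive probability whose failure probabilities are summable. Hence $R(T)=\Omega(T)$.
\end{example}

We therefore alternate Metropolis-adjusted Langevin moves \citep{RobertsTweedie} with restarts proposed from the prior. This is a standard way of combining kernels \citep{Tierney}. One iteration of Algorithm~\ref{alg:MCMC} evaluates the likelihood of $n$ rewards at no more than three points. We allot it $3n$ ticks and make at most one query per tick, so that
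\[
\theta(v)=\vartheta_{\lfloor v/(3n)\rfloor}.
\]

\begin{algorithm}[t]
\caption{Langevin algorithm with restarts, for an arm with $n$ rewards}\label{alg:MCMC}
\begin{algorithmic}[1]
\REQUIRE Rewards $X_1,\dots,X_n$ and any step size $h^{(n)}>0$
\STATE Let $f(\theta)=\prod_{i\le n}p(X_i|\theta)^{\gamma_n}$ and $U=-\log f-\log\pi$. Draw $\vartheta_0\sim\pi$.
\FOR{$i=1,2,\dots$}
\STATE Draw $\theta'\sim\pi$. With probability $\min\{1,f(\theta')/f(\vartheta_{i-1})\}$ set $\theta=\theta'$. Otherwise set $\theta=\vartheta_{i-1}$.
\STATE Draw $\theta''\sim\mathcal N(\theta-h^{(n)}\nabla U(\theta),\,2h^{(n)}I)$.
\STATE Set $\vartheta_i=\theta''$ with the Metropolis--Hastings probability for the target $e^{-U}$ on $\Theta$. Otherwise set $\vartheta_i=\theta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of the Langevin Algorithm with Restarts}

The restarts make the chain converge at rate $\omega_n$ from every starting point. This transfers both parts of Theorem~\ref{thm:posterior} to the draws that the algorithm uses. The proof is in Appendix~\ref{app:mcmc}.

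\begin{theorem}[Guarantees for the sampler]\label{thm:mcmc}
Under Assumptions~\ref{as:family} and~\ref{as:prior}, Algorithm~\ref{alg:MCMC} has the following properties.
\begin{itemize}
\item[(a)] It is optimistic in the sense of \eqref{eq:optimistic}.
\item[(b)] If $n$, $T$, $\eps$ and $H=\{\theta:r(\theta)\ge z\}$ satisfy the hypotheses of Theorem~\ref{thm:posterior}(b), then
\[
\Prob\bigl(c_n(T)\ge z+\sigma/n\bigr)\le17/n^2.
\]
\end{itemize}
\end{theorem}

The only property of the Langevin move used in the proof is that it preserves $\mu^{(n)}$. This is why the step size is free. Section~\ref{sec:lower} shows that, in the worst case, no better use of gradients can reduce the order of the regret.

\subsection{Thompson Sampling Regret with the Langevin Algorithm}

We can now state the main result. The cost of the warm-up is expressed through
\[
D_a=d_a\left(\ell_{a,1}+\frac{\log^2(1+\sigma/\Delta_a)}{\ell_{a,1}}\right),\qquad\text{where }\ell_{a,1}=\log\frac{\Gamma_ad_a}{\delta^2}.
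\]

\begin{theorem}[Regret without log-concavity]\label{thm:main}
Let Assumptions~\ref{as:family}--\ref{as:prior} hold and let $\delta\in(0,1/4]$. Algorithm~\ref{alg:TS}, with Algorithm~\ref{alg:MCMC} as its sampler, makes at most one query per arm and round, and satisfies the following.
\begin{itemize}
\item[(i)] For every $T\ge2$,
\[
R(T)\le\sum_{a>1}\left[(1+7\delta)\frac{\Delta_a\log T}{\cK_a(\delta)}+\frac{C\sigma^2D_a}{\delta^3\Delta_a}+C\Delta_a\right].
\]
\item[(ii)] $\displaystyle\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{a>1}\frac{\Delta_a}{\cK_a}$.
\item[(iii)] Both bounds of Theorem~\ref{thm:general} hold.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Neither the dimension nor the prior of the best arm appears in any of the bounds. Part (ii) remains true if the algorithm is given incorrect values $\Gamma_a\ge10$ (Remark~\ref{rem:unknown}).

For strongly log-concave models, no advance knowledge of the location of $\theta_a^*$ is needed, because one extra reward can be used to center the prior.

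\begin{corollary}[The setting of \citealp{Mazumdar}]\label{cor:concave}
Let $\Theta_a=\real^{d_a}$ and $r_a(\theta)=\alpha_a^\top\theta$. Suppose that $\log p_a(x|\cdot)$ is $m_a$-strongly concave and $L_a$-smooth for all $x$, that $p_a(\cdot|\theta_a^*)$ is $\nu_a$-strongly log-concave, and that $\nabla_\theta\log p_a(x|\theta_a^*)$ is $L_a$-Lipschitz in $x$.

Take one preliminary reward $X_{a,0}$ from each arm, and a point $\theta_{a,0}$ within $\sqrt{d_a/m_a}$ of the maximizer of $p_a(X_{a,0}|\cdot)$. Let $\pi_a$ be the equal mixture of any positive $C^1$ prior that can be sampled and the product of standard Cauchy laws centered at $\theta_{a,0}$.

Then Assumptions~\ref{as:family}--\ref{as:prior} hold with $\sigma=\max_a\nu_a^{-1/2}$ and with $\Gamma_a$ a universal polynomial in $d_a$, $L_a$, $1/m_a$, $1/\nu_a$ and $\|\alpha_a\|/\sigma$. With $\delta=1/4$,
\[
R(T)\le\sum_{a>1}\left[\frac{30\|\alpha_a\|^2}{m_a\Delta_a}\log T+\frac{C\sigma^2D_a}{\Delta_a}+C\Delta_a\right],
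\qquad
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{a>1}\frac{\Delta_a}{\cK_a}\le\sum_{a>1}\frac{2\|\alpha_a\|^2}{m_a\Delta_a}.
\]
\end{corollary}

Finding $\theta_{a,0}$ is a one-time convex optimization, and the proof of Theorem~5 of \citet{Mazumdar} assumes an initialization of the same kind. Compared with \eqref{eq:old}, the factor $d_a^2\kappa_a^2$ and the term in $\sqrt{B_1}$ are gone, and $O(\kappa_a^4)$ gradients per arm and round are replaced by one query. The horizon-free terms of the two bounds use different scales, $\sigma^2$ here and $\|\alpha_a\|^2/m_a$ there, so we do not compare them term by term.

\section{A Lower Bound for Query-Efficient Policies}
\label{sec:lower}

The term $\sigma^2D_a/\Delta_a$ remains in Theorem~\ref{thm:main}(i) even when $\cK_a(\delta)=\infty$. In that case a learner who could inspect the whole model would never play arm $a$. A learner restricted to queries must either rule out a small hidden region of parameters with a high mean, or play the arm. The next theorem makes this precise. It combines the hidden-bump construction from global optimization \citep{NY} with a standard change of measure.

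\begin{theorem}[The price of non-concavity]\label{thm:lower}
Let $d\ge1$, $\Gamma\ge\max\{64,\sqrt d\}$, $0<\Delta\le1/2$ and $k=\lfloor\Gamma/32\rfloor$. There are two-armed models $0,1,\dots,k^d$ with gap $\Delta$ that satisfy Assumptions~\ref{as:family}--\ref{as:prior} with $\sigma=1$, $d_a=d$, $\Gamma_a=\Gamma$ and a common prior, and that have the following properties.

In model $0$, $\cK_2(\eps)=\infty$ for all $\eps\le1/4$. Let $\alpha,C_0\ge1$. Suppose that a policy accesses the families only through queries, makes at most $t^\alpha$ queries in the first $t$ rounds for every $t\ge2$, and has $R(t)\le C_0\sqrt t$ for all $t$ in all of these models. Then in model $0$, for every $T$,
\[
R(T)\ge\frac1{4\Delta}\log\frac{\Delta^2\min\{T,\lfloor k^{d/(\alpha+1)}\rfloor\}}{100\,C_0^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Our algorithm meets the hypotheses with $\alpha=2$ and a universal $C_0$. If $\delta=1/4$ and $\Gamma\ge d/\Delta$, Theorem~\ref{thm:main} bounds its regret in model $0$ by
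\[
\frac C\Delta\min\bigl\{d\log\Gamma,\ \log(e+T\Delta^2)\bigr\}.
\]
We have $\log k\ge\frac17\log\Gamma$ and $\log(1/\Delta)\le\log\Gamma$. Theorem~\ref{thm:lower} therefore gives a lower bound of the same order once $d$ and $T\Delta^2$ are large enough, with all constants depending only on $\alpha$ and $C_0$. Raising the budget from one query per arm and round to any polynomial number thus gains at most a constant factor on these instances.

\section{Conclusions}

Approximate Thompson sampling can have optimal regret at constant cost per round without any concavity. An exponentially slow sampler adds only $\widetilde O(\sigma^2d_a/\Delta_a)$ to the regret of each arm, and in general query-efficient policies with the minimax rate cannot avoid a term of this order.

The result concerns rates. The constants in \eqref{eq:tuning} are not optimized, and they make the warm-up far too long for the posterior to matter at practical horizons. The algorithm uses likelihood values as well as gradients. It also stores past rewards, as does that of \citet{Mazumdar} but not that of \citet{Wang}. We leave open whether bounded memory suffices without concavity, and whether the warm-up can adapt to models in which the Langevin moves mix quickly.

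\appendix

\section{Notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline\hline
$\sigma$, $\Gamma_a$ & sub-Gaussian scale; regularity constant of arm $a$\\ \hline
$\cK_a(\eps)$, $\cK_a$ & smallest divergence to a parameter with a competitive mean\\ \hline
$\Lambda_n$, $\mu^{(n)}$ & likelihood ratio; scaled posterior\\ \hline
$\gamma_n=1-2\eta_n$, $M_n$ & posterior scale; length of the warm-up\\ \hline
$g_n(w)$, $c_n(w)$, $s_n(w)$ & best Gaussian draw; best posterior draw; score at clock $w$\\ \hline
$j_{a,n}$ & number of rounds per tick in stage $n$ of arm $a$\\ \hline
$O_n$, $\Psi(x)$ & shortfall of arm $1$ in stage $n$; sum of the shortfalls above $x$\\ \hline
$N_a(\eps)$, $\lambda_a$ & number of high rounds of arm $a$; the rate $\Delta_a^2/(272\sigma^2)$\\ \hline
\end{tabular}
\end{center}

When $n$ is fixed we also write $\eta,\gamma,M,\omega,\mu$ for $\eta_n,\gamma_n,M_n,\omega_n,\mu^{(n)}$.

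\section{Posterior Concentration Proof}
\label{app:posterior}

All covering numbers and inverse prior masses will be bounded by
\[
F(w)=\bigl(n\Gamma^8(2\log w)^3\bigr)^d.
\]
The warm-up is chosen so that this is a small power of $w$.

\begin{lemma}\label{lem:tuning}
For $w\ge M_n$ we have $10^8n\log w\le F(w)\le w^{\eta_n/4}$. Moreover, $M_n\ge M_n^{\eta_n/4}\ge n^2/\eta_n$.
\end{lemma}

\begin{proof}
The lower bound on $F$ follows from $\Gamma\ge10$. Since $x\mapsto x^{-1}\log F(e^x)$ decreases on $[2,\infty)$, it suffices to check the upper bound at $\log w=x_0:=80d\ell_n/\eta$. From $\ell_n\le n\ell_1$ we get $1/\eta\le n/\delta^2$. Hence each of the three factors in $2x_0=160\cdot\ell_n\cdot(d/\eta)$ is at most $e^{\ell_n}$. Also $n\Gamma^8\le e^{8\ell_n}$. Therefore $\log F(e^{x_0})\le17d\ell_n\le\eta x_0/4$. Finally, $M^{\eta/4}\ge e^{20\ell_n}\ge n^3/\delta^2\ge n^2/\eta$.
\end{proof}

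For $w\ge M$, put $q=2\log w$, $u=e\Gamma q$ and $\bar b=\frac1n\sum_{i\le n}b(X_i)$. Minkowski's inequality gives $\|\bar b\|_q\le\Gamma q$. By Markov's inequality for $q$-th moments,
\begin{equation}\label{eq:btail}
\Prob(\bar b>u)\le w^{-2},\qquad\Prob(\beta>u)\le w^{-2}.
\end{equation}

\begin{lemma}\label{lem:cover}
For nonempty $H\subseteq\Theta$, $w\ge M_n$ and $y\ge-2\log w$,
\[
\Prob\Bigl(\sup_H\log\Lambda_n>y\Bigr)\le w^{-2}+F(w)\sup_{\theta\in H}\Prob\bigl(\log\Lambda_n(\theta)>y-1\bigr).
\]
\end{lemma}

\begin{proof}
Let $\rho=4\Gamma^2q\ge\Gamma(u+q)$, and let $B$ be the ball of radius $\rho$ around $\theta^*$. Suppose that $\bar b\le u$. Outside $B$, \eqref{eq:decay} gives $\log\Lambda_n\le n(u-\rho/\Gamma)\le-nq\le y$. On the convex set $\Theta\cap B$, \eqref{eq:smooth} shows that $\log\Lambda_n$ is $2nu\rho$-Lipschitz.

Fix a maximal $(2nu\rho)^{-1}$-separated subset of $H\cap B$. Comparing volumes, its size is at most
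\[
(6nu\rho^2)^d=(96e\,n\Gamma^5q^3)^d\le F(w).
\]
If $\bar b\le u$ and $\sup_H\log\Lambda_n>y$, then $\log\Lambda_n>y-1$ at a point of this deterministic set. A union bound and \eqref{eq:btail} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
(a) We have $\E\Lambda_n(\theta)=1$ for every $\theta$. Lemma~\ref{lem:cover} with $H=\Theta$, Markov's inequality and Lemma~\ref{lem:tuning} give
\[
\Prob\Bigl(\sup_\Theta\Lambda_n>w^{1+\eta}\Bigr)\le w^{-2}+e\,w^{-1-3\eta/4}.
\]
By \eqref{eq:btail}, the three bounds $\sup\Lambda_n\le w^{1+\eta}$, $\bar b\le u$ and $\beta\le u$ therefore hold together outside an event of probability $6w^{-1-3\eta/4}$. Suppose that they hold.

Every $\theta\in\Theta$ within $1/(2nu)$ of $\theta^*$ satisfies $\log\Lambda_n(\theta)\ge-1$, by \eqref{eq:smooth}. It also lies in $G_n$, because $r$ is $\sigma\Gamma$-Lipschitz and $u\ge\Gamma$. By Assumption~\ref{as:prior},
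\[
\int_{G_n}\Lambda_n^\gamma\,\rd\pi\ge e^{-1}(2nu^2)^{-d}\ge\frac1{F(w)}\ge w^{-\eta/4}.
\]
On the other hand, $\sup\Lambda_n^\gamma\le w^{(1+\eta)(1-2\eta)}\le w^{1-\eta}$. The integral divided by this supremum equals $\omega\mu(G_n)$, which proves (a).

(b) We may assume $H\ne\emptyset$. Take $w=TM^2$ and $y=-\gamma^{-1}\log w$. Note that $\gamma^{-1}\le(1-2\eps^2)^{-1}\le1+\eps$. For $\theta\in H$ we have $\E\Lambda_n(\theta)^\eps=e^{-n\eps\KL_\eps(\theta)}\le w^{-\eps(1+2\eps)}$, so
\[
\Prob\bigl(\log\Lambda_n(\theta)>y-1\bigr)\le e^{\eps}\,w^{\eps(1+\eps)-\eps(1+2\eps)}\le2w^{-\eps^2}\le2w^{-\eta}.
\]
Lemmas~\ref{lem:cover} and~\ref{lem:tuning} now give
\[
\Prob\Bigl(\sup_H\Lambda_n^\gamma>1/w\Bigr)\le w^{-2}+2w^{-3\eta/4}\le3/n^2.
\]
By part (a) applied at $M$, we have $\int\Lambda_n^\gamma\,\rd\pi\ge\omega\ge1/M$ outside an event of probability $6/M\le6/n^2$. Outside both events, $\mu(H)\le M/w=1/(TM)$.
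\end{proof}

\section{Proofs for Approximate MCMC Sampling}
\label{app:mcmc}

\begin{proof}[Proof of Theorem~\ref{thm:mcmc}]
Condition on the rewards and the prior. We use the standard minorization of the independence sampler \citep{MT}. From any state $\theta$, the kernel of the restart move dominates
\[
\min\{1,f(\theta')/f(\theta)\}\,\pi(\rd\theta')\ge\frac{f(\theta')}{\sup f}\,\pi(\rd\theta')=\omega\,\mu(\rd\theta').
\]
Both moves preserve $\mu$. Hence the kernel $P$ of a full iteration preserves $\mu$ and satisfies $P(\theta,\cdot)\ge\omega\mu$ for all $\theta$. By Doeblin's argument, the law of $\vartheta_i$ is within $(1-\omega)^i$ of $\mu$ in total variation.

Let $J(v)=\lfloor v/(3n)\rfloor$. Lemma~\ref{lem:tuning} gives $J(M)\ge M/(6n)\ge1$, and
\begin{equation}\label{eq:fast}
\exp\bigl(-w^{3\eta/4}/(6n)\bigr)\le w^{-2}\qquad\text{for }w\ge M.
\end{equation}

(a) Let $w\ge2M$. If $c_n(w)<\bar r$, then none of the iterates $\vartheta_i$ with $J(M)\le i\le J(w)$ lies in $G_n$. There are at least $w/(6n)$ such iterates. Given its predecessors, each lies in $G_n$ with probability at least $\omega\mu(G_n)$. When $\omega\mu(G_n)\ge w^{-1+3\eta/4}$, the conditional probability that all of them miss $G_n$ is at most $w^{-2}$, by \eqref{eq:fast}. Adding the probability in Theorem~\ref{thm:posterior}(a) yields \eqref{eq:optimistic}.

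(b) We may assume $T\ge M$. The event requires $\vartheta_i\in H$ for some $i$ with $J(M)\le i\le J(T)$. Its conditional probability is therefore at most
\[
T\mu(H)+\omega^{-1}e^{-\omega J(M)}.
\]
By Theorem~\ref{thm:posterior}, outside an event of probability $15/n^2$ we have $\mu(H)\le1/(TM)$ and $\omega\ge M^{-1+3\eta/4}$. In that case \eqref{eq:fast} bounds the display by $1/M+M\cdot M^{-2}\le2/n^2$.
\end{proof}

\section{Regret Proofs}

In the proofs of Lemmas~\ref{lem:low} and~\ref{lem:high} and Theorems~\ref{thm:general} and~\ref{thm:main}, we measure means, gaps and scores in units of $\sigma$, so that $\sigma=1$.

\subsection{Regret for a General Sampler}
\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
\emph{The shortfall in one stage.} Consider stage $n$ of arm $1$. Let $Y=\sqrt n(\bar r_1-\hat r_n)_+$, so that $\Prob(Y>y)\le e^{-y^2/2}$ for $y\ge0$. Let $\tau=\min\{w\ge1:4\xi_w\ge Y\}$. Then
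\begin{equation}\label{eq:gshort}
(\bar r_1-g_n(w))_+\le n^{-1/2}\,Y\,\ind{w<\tau}.
\end{equation}
For $z\ge0$, integrating the normal density over $[z,z+1]$ gives $\Prob(\xi_1\ge z)\ge e^{-z^2}/C$. Given $Y$, the time $\tau$ is thus geometric with success probability at least $e^{-Y^2/16}/C$. It follows that $\E[\tau^4|Y]\le Ce^{Y^2/4}$, and hence
\begin{equation}\label{eq:moment}
\E[(1+Y^4)\tau^4]\le C.
\end{equation}

By \eqref{eq:score}, $(\bar r_1-s_n(w))_+\le(\bar r_1-g_n(w))_+$ if $w\le M$ or $c_n(w)\ge\bar r_1$. For all $w>M$ we also have $(\bar r_1-s_n(w))_+\le(\bar r_1-g_n(M))_+$. With \eqref{eq:gshort}, this gives $O_n\le W_n+V_n$, where
\[
W_n=n^{-1/2}\,Y\tau,\qquad V_n=MY\ind{\tau>M}+\sum_{w\ge2M}Y\ind{c_n(w)<\bar r_1}.
\]
The first term of $V_n$ has expectation at most $\E[Y\tau^2]/M\le C/n^2$. For the sum, put $y=2\sqrt{\log w}$. Then $y\le w^{\eta/4}$ by Lemma~\ref{lem:tuning}, and $\E(Y-y)_+\le e^{-y^2/2}=w^{-2}$. By \eqref{eq:optimistic},
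\[
\E\bigl[Y\ind{c_n(w)<\bar r_1}\bigr]\le7yw^{-1-3\eta/4}+w^{-2}\le8w^{-1-\eta/2}.
\]
The sum of these bounds over $w\ge2M$ is at most $16M^{-\eta/2}/\eta\le16/n^2$. Therefore $\sum_n\E V_n\le C$.

\emph{The bound on $\Psi$.} Distinguishing the cases $W_n\ge V_n$ and $W_n<V_n$ shows that
\[
O_n\ind{O_n>x}\le2W_n\ind{W_n>x/2}+2V_n.
\]
By \eqref{eq:moment}, $\E W_n^4\le C/n^2$, so $\E[W_n\ind{W_n>x/2}]\le C\min\{n^{-1/2},n^{-2}x^{-3}\}$. Splitting the sum over $n$ at $x^{-2}$ bounds it by $C/x$. Thus $\E\Psi(x)\le C(1/x+1)$.

\emph{The regret of low rounds.} In a low round $t$, the score of arm $1$ is at most that of $A_t$. It therefore falls short of $\bar r_1$ by more than $\eps\Delta_{A_t}$. In stage $n$ of arm $1$, each clock value lasts at most $j_{1,n}$ rounds. So for every $x>0$,
\begin{equation}\label{eq:charge}
\sum_{t\text{ low}}\Delta_{A_t}\ind{\Delta_{A_t}\ge x}\le\frac1\eps\sum_{n\le T_1(T)}j_{1,n}\,O_n\ind{O_n>\eps x}.
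\end{equation}
Take $x=\min_{a>1}\Delta_a$. We have
\[
j_{1,n}\le1+\sum_{a>1}\ind{T_a(T)\ge n}
\qquad\text{and}\qquad
\sum_{n\le T_a(T)}O_n\le\eps^2\Delta_aT_a(T)+\Psi(\eps^2\Delta_a).
\]
Since $\Psi$ is nonincreasing, the right side of \eqref{eq:charge} is at most
\[
\eps\sum_{a>1}\Delta_aT_a(T)+\frac2\eps\sum_{a>1}\Psi(\eps^2\Delta_a).
\]
Add the regret of the first $K$ rounds and of the high rounds, and take expectations. The claim follows from the bound on $\E\Psi$ and the inequality $2/\eps\le\Delta_a+1/(\eps^2\Delta_a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
The variable $g_{a,n}(w)-\bar r_a$ is a maximum of $w+1$ centered sub-Gaussian variables with variance proxy $17/n$. Hence
\begin{equation}\label{eq:gtail}
\Prob\bigl(g_{a,n}(w)\ge\bar r_a+\Delta_a/2\bigr)\le(w+1)e^{-2\lambda_an}.
\end{equation}
Call the pair $(a,n)$ \emph{exceptional} if this event occurs for $w=\lfloor e^{\lambda_an}\rfloor$. The expected number of exceptional pairs of arm $a$ is at most $\sum_{n\ge1}2e^{-\lambda_an}\le2/\lambda_a$.

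Let $\mathcal S$ be the set of non-exceptional pairs $(a,n)$ for which stage $n$ of arm $a$ ends with a high round. In that round $g_{a,n}(w)\ge s_{a,n}(w)\ge\bar r_a+\Delta_a/2$. The clock $w$ therefore exceeds $e^{\lambda_an}$, and the stage has lasted at least $j_{a,n}e^{\lambda_an}$ rounds. The stages of one arm are disjoint, so
\begin{equation}\label{eq:budget}
\sum_{n:(a,n)\in\mathcal S}j_{a,n}e^{\lambda_an}\le T\qquad\text{for each }a>1.
\end{equation}
If this sum has $k$ terms, it is at least $\sum_{n=1}^ke^{\lambda_an}\ge(e^{\lambda_ak}-1)/\lambda_a$. Thus $k\le\lambda_a^{-1}\log(1+\lambda_aT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\eps=1/4$. The first bound follows from Lemmas~\ref{lem:low} and~\ref{lem:high}.

For the second we may assume $T>K$. Put $x=\sqrt{K/T}$. The first $K$ rounds cost $\sum_a\Delta_a$, and arms with $\Delta_a<x$ cost at most $xT=\sqrt{KT}$. From now on we consider only arms with $\Delta_a\ge x$. By \eqref{eq:charge}, their low rounds cost at most $4K\,\E\Psi(x/4)\le C\sqrt{KT}$ in expectation. Their exceptional pairs cost at most $\sum_a2\Delta_a/\lambda_a\le CK/x=C\sqrt{KT}$ in expectation.

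For their pairs in $\mathcal S$, H\"older's inequality gives
\[
\sum_{(a,n)}\Delta_a\le\Biggl(\sum_{(a,n)}j_{a,n}e^{\lambda_an}\Biggr)^{1/3}\Biggl(\sum_{(a,n)}j_{a,n}^{-1/2}\Delta_a^{3/2}e^{-\lambda_an/2}\Biggr)^{2/3}.
\]
The first sum on the right is at most $KT$, by \eqref{eq:budget}. For fixed $n$, the numbers $j_{a,n}$ record the order in which the arms reach $n$ rewards. They are therefore distinct, and $\sum_aj_{a,n}^{-1/2}\le2\sqrt K$. Also, $\Delta_a\ge x$ implies $\Delta_a^{3/2}e^{-\lambda_an/2}\le Cn^{-3/4}e^{-nx^2/1088}$, and the sum of this bound over $n$ is at most $Cx^{-1/2}$. The second sum on the right is thus at most $C\sqrt{K/x}$. The product is at most $C(KT)^{1/3}(K/x)^{1/3}=C\sqrt{KT}$.
\end{proof}

\subsection{Regret of Approximate Sampling}
\label{app:main}

We first verify the limit stated in Section~\ref{sec:prelims}.

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{as:family}, $\cK_a(\eps)\uparrow\cK_a$ as $\eps\downarrow0$.
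\end{lemma}

\begin{proof}
As $\eps$ decreases, the divergences increase and the constraint sets shrink. So the limit exists and is at most $\cK_a$. Suppose that it is less than a finite number $k$. Choose $\eps_i\downarrow0$ and $\theta_i$ with $\KL_{\eps_i}(\theta_i)\le k$ and $r_a(\theta_i)\ge\bar r_1-2\eps_i\Delta_a$.

Fix $\eps\in(0,1)$. The variables $\Lambda_1(\theta)^\eps$ are bounded in $L^{1/\eps}$, and so are uniformly integrable. Hence $\theta\mapsto\E\Lambda_1(\theta)^\eps$ is continuous, and by \eqref{eq:decay} it tends to zero as $\|\theta\|\to\infty$. The set $\{\KL_\eps\le k\}$ is therefore compact, and it contains $\theta_i$ for all large $i$.

It follows that $(\theta_i)$ has a limit point $\theta$. This point satisfies $r_a(\theta)\ge\bar r_1$, and $\KL_\eps(\theta)\le k$ for every $\eps\in(0,1)$. Letting $\eps\downarrow0$ gives $\cK_a\le\KL_0(\theta)\le k$.
\end{proof}

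\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each clock ticks at most once per round, which gives the query count. By Theorem~\ref{thm:mcmc}(a), Lemma~\ref{lem:low} and Theorem~\ref{thm:general} apply. This proves (iii).

Fix $a>1$ and $\eps\in(0,1/4]$, and omit the index $a$ where possible. Call $n$ \emph{good} if
\[
\eta_n\le\eps^2,\qquad n\eps\Delta\ge1,\qquad n\lambda\ge\log M_n,\qquad n\cK(\eps)\ge(1+2\eps)\log(TM_n^2),
\]
and \emph{bad} otherwise. Up to round $T$ the clock is at most $T$, so \eqref{eq:score} bounds the score in stage $n$ by $\max\{g_n(M_n),c_n(T)\}$. If $n$ is good and stage $n$ ends with a high round, then
\[
g_n(M_n)\ge\bar r_a+\Delta/2\qquad\text{or}\qquad c_n(T)\ge\bar r_1-\eps\Delta\ge(\bar r_1-2\eps\Delta)+1/n.
\]
By \eqref{eq:gtail}, the first event has probability at most $(M_n+1)/M_n^2\le2/n^2$. By Theorem~\ref{thm:mcmc}(b), the second has probability at most $17/n^2$. Therefore
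\begin{equation}\label{eq:bad}
\E N_a(\eps)\le C+\#\{\text{bad }n\}.
\end{equation}

\emph{Proof of (ii).} We have $\eta_n\to0$ and $\log M_n=O(\log^2n)$. So \eqref{eq:bad} gives $\limsup_T\E N_a(\eps)/\log T\le(1+2\eps)/\cK_a(\eps)$. By Lemma~\ref{lem:low},
\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\frac{1+2\eps}{1-\eps}\sum_{a>1}\frac{\Delta_a}{\cK_a(\eps)}.
\]
Let $\eps\downarrow0$ and apply Lemma~\ref{lem:limit}.

\emph{Proof of (i).} Take $\eps=\delta$, so that $\eta_n\le\eps^2$ for all $n$. We claim that
\begin{equation}\label{eq:claim}
\E N_a(\delta)\le\frac{1+2\delta}{1-\delta}\cdot\frac{\log T}{\cK(\delta)}+\frac{CD_a}{\delta^3\Delta^2}+C.
\end{equation}
If $\cK(\delta)<\lambda$, this follows from Lemma~\ref{lem:high}, because $\log(1+\lambda T)\le\log T+\lambda$. Suppose that $\cK(\delta)\ge\lambda$. Then every bad $n$ satisfies at least one of
\[
n\le\frac1{\delta\Delta},\qquad n\le\frac{1+2\delta}{1-\delta}\cdot\frac{\log T}{\cK(\delta)},\qquad n\le\frac{3\log M_n}{\delta\lambda}.
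\]
Indeed, if all three fail, then $n\delta\Delta\ge1$ and $n\lambda\ge\log M_n$. Moreover, $(1-\delta)n\cK(\delta)\ge(1+2\delta)\log T$ and $\delta n\cK(\delta)\ge3\log M_n\ge(1+2\delta)\log M_n^2$. Adding the last two inequalities shows that $n$ is good.

The first threshold is at most $1+(\delta\Delta)^{-2}$. For the third, \eqref{eq:tuning} gives $\log M_n\le81d\ell_n^2/(\delta^2\ell_1)$. So the third inequality implies
\[
n\le Q\,\ell_n^2/\ell_1,\qquad\text{where }Q=\frac{Cd}{\delta^3\Delta^2}.
\]
Since $\ell_n\le\ell_1(1+\log n)\le4\ell_1n^{1/4}$, this forces $\sqrt n\le16Q\ell_1$. Hence $\ell_n=\ell_1+\log n\le C(\ell_1+\log(1+1/\Delta))$. Substituting back gives $n\le CD_a/(\delta^3\Delta^2)$. With \eqref{eq:bad}, this proves \eqref{eq:claim}.

Part (i) follows from \eqref{eq:claim} and Lemma~\ref{lem:low}, because $(1+2\delta)/(1-\delta)^2\le1+7\delta$ for $\delta\le1/4$.
\end{proof}

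\begin{remark}\label{rem:unknown}
Suppose that \eqref{eq:tuning} is computed with some other number, at least $10$, in place of the true $\Gamma$. Keep the true $\Gamma$ in the definition of $F$. The proof of (ii) links the two values only through the inequality $n\Gamma^8\le e^{8\ell_n}$ in Lemma~\ref{lem:tuning}, which still holds for $n\ge\Gamma^2$. For each smaller $n$, the bound $F(w)\le w^{\eta_n/4}$ holds for all large $w$. Hence so does \eqref{eq:optimistic}, and $\E V_n<\infty$. These finitely many stages only change constants that do not depend on $T$, so (ii) is unaffected.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Fix an arm. A $\nu$-strongly log-concave law is sub-Gaussian with variance proxy $1/\nu$ \citep{Ledoux}, which gives Assumption~\ref{as:reward}.

Let $v(x)=\|\nabla_\theta\log p(x|\theta^*)\|$. The gradient $\nabla_\theta\log p(X_1|\theta^*)$ is integrable, being Lipschitz in $X_1$. It has mean zero, because $\theta^*$ maximizes the $L$-smooth function $\E\log\Lambda_1(\theta)$. Hence $v(x)\le L\,\E|x-X_1|$, and $\|v(X_1)^2\|_q\le CL^2q/\nu$ for all $q\ge1$. With $\rho=\|\theta-\theta^*\|$, smoothness and strong concavity give
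\[
\|\nabla_\theta\log p(x|\theta)\|\le v(x)+L\rho,\qquad
\log\frac{p(x|\theta)}{p(x|\theta^*)}\le v(x)\rho-\frac m2\rho^2\le\frac{(v(x)+1)^2}{2m}-\rho.
\]
So Assumption~\ref{as:family} holds with $b=L+v+(v+1)^2/(2m)$ and a polynomial $\Gamma$.

Let $z=\|\theta_0-\theta^*\|$. By strong concavity, $z\le\sqrt{d/m}+v(X_0)/m$. On the unit ball around $\theta^*$, the product Cauchy density is at least $(4+4(1+z)^2)^{-d}$. A ball of radius $\rho$ contains a cube of side $2\rho/\sqrt d$. So Assumption~\ref{as:prior} holds with $\beta=4\sqrt d\,(1+(1+z)^2)$, again for a polynomial $\Gamma$.

Strong concavity also gives
\[
p(x|\theta^*)^{1-\eps}\,p(x|\theta)^\eps\le p\bigl(x\,|\,(1-\eps)\theta^*+\eps\theta\bigr)\exp\Bigl(-\frac m2\eps(1-\eps)\|\theta-\theta^*\|^2\Bigr).
\]
Integrating over $x$ yields $\KL_\eps(\theta)\ge\frac m2(1-\eps)\|\theta-\theta^*\|^2$. Therefore
\[
\cK_a(\eps)\ge(1-\eps)(1-2\eps)^2\frac{m_a\Delta_a^2}{2\|\alpha_a\|^2}\qquad\text{for }0\le\eps\le\tfrac14.
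\]
Now apply Theorem~\ref{thm:main}. At $\delta=1/4$ the numerical factor is $\frac{11}4\cdot\frac{32}3<30$. The preliminary plays add $\sum_a\Delta_a$ to the regret.
\end{proof}

\section{Lower Bound Proof}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The models.} Both arms have parameter set $[0,1]^d$, a uniform prior, and rewards $\mathcal N(r_a(\theta),1)$. In every model $r_1\equiv\Delta$. In model $0$ we take $r_2\equiv0$, so $\cK_2(\eps)=\infty$ for $\eps\le1/4$. Divide the cube into $k^d$ equal cubes with centers $z_i$. In model $i\ge1$, let
\[
r_2(\theta)=2\Delta\bigl(1-4k^2\|\theta-z_i\|^2\bigr)_+^2,\qquad\theta_2^*=z_i.
\]
In this model arm $2$ is the better arm, by $\Delta$. Query answers in models $0$ and $i$ agree outside the open ball $S_i$ of radius $1/(2k)$ around $z_i$, and these balls are disjoint.

In all models $0\le r_a\le1$ and $\|\nabla r_a\|\le8k\le\Gamma$. The gradient of the log-likelihood thus has norm at most $8k(|x|+1)$. Log-likelihood ratios are at most $|x|+1$, and $\|\theta-\theta^*\|/\Gamma\le1$. So Assumption~\ref{as:family} holds with $b(x)=8k(|x|+2)$, for which $\|b(X)\|_q\le8k(3+\sqrt q)\le\Gamma q$. Assumption~\ref{as:reward} holds with $\sigma=1$, and Assumption~\ref{as:prior} holds with $\beta=\sqrt d$.

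\emph{Hiding the bump.} Let $t=\min\{T,\lfloor k^{d/(\alpha+1)}\rfloor\}$. The claim is trivial if $t=1$, so assume $t\ge2$. Let $\Prob_i$ be the law of the first $t$ rounds in model $i$. Let $\Prob'$ be the law when queries are answered as in model $0$, but the rewards of arm $2$ are $\mathcal N(2\Delta,1)$.

At most $t^\alpha$ balls are queried. So some $S_i$ is queried under $\Prob'$ with probability at most $t^\alpha/k^d\le1/t$. With shared rewards and internal randomness, the runs under $\Prob'$ and $\Prob_i$ coincide until $S_i$ is queried. These two laws are therefore within $1/t$ in total variation.

\emph{Change of measure.} Let $E=\{T_2(t)\ge t/2\}$. The regret hypothesis shows that $\Prob_0(E)$ and $\Prob_i(E^c)$ are each at most $2C_0/(\Delta\sqrt t)$. Hence
\[
\Prob_0(E)+\Prob'(E^c)\le\frac{4C_0}{\Delta\sqrt t}+\frac1t\le\frac{5C_0}{\Delta\sqrt t}.
\]
The laws $\Prob_0$ and $\Prob'$ use the same rule for answering queries and differ only in the rewards of arm $2$. The divergence decomposition \citep[Lemma~15.1]{LS} gives $\KL(\Prob_0\|\Prob')=2\Delta^2\,\E_0T_2(t)=2\Delta R(t)$, where $R$ is the regret in model $0$. The Bretagnolle--Huber inequality \citep[Theorem~14.2]{LS} states that $\Prob_0(E)+\Prob'(E^c)\ge\frac12e^{-\KL(\Prob_0\|\Prob')}$. We conclude that
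\[
R(T)\ge R(t)\ge\frac1{2\Delta}\log\frac{\Delta\sqrt t}{10C_0}=\frac1{4\Delta}\log\frac{\Delta^2t}{100\,C_0^2}.\qedhere
\]
\end{proof}

\end{document}
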